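# Optimal Rates of Subgame Perfect Convergence for Monte Carlo Tree Search in Simultaneous Move Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo tree search (MCTS) with Hannan consistent selection, guaranteed exploration and propagation of means is known to approach subgame perfect equilibrium in zero-sum simultaneous move games. We determine how fast its empirical frequencies can do so. To each game with deterministic, non-constant payoffs we assign an integer rank $r$, at most its depth $D$. Under any selection rule with guaranteed exploration, the error after $t$ iterations is at least of order $t^{-1/r}$ infinitely often. Conversely, a single Hannan consistent selection function, which sees only the joint actions and values in its own node, almost surely attains $t^{-1/r}$ in every such game, up to a game-dependent power of $\log t$. We also find the exact worst case exponent when the regret in each node is limited to about $n^\beta$ after $n$ visits, for $1/2\le\beta\le1$, and selection may depend on the node's height. With square root regret, accuracy $\epsilon$ takes about $\epsilon^{-2^{D-1}}$ iterations instead of $\epsilon^{-D}$.

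## 1 Introduction

Zero-sum games with perfect information and simultaneous moves are trees of matrix games. MCTS approximates their equilibria by running a learning algorithm, called the selection function, in every node. Lisý, Kovařík, Lanctot and Bošanský [1] gave the first convergence guarantee for this method. If the selection function is Hannan consistent, every joint action is tried infinitely often, and nodes return means, then the empirical frequencies approach equilibrium in all subgames. They left the speed of convergence open.

Kovařík and Lisý [2, 3] extended the analysis to other ways of propagating values. They gave a finite time upper bound for a fixed amount of exploration, and a lower bound on the eventual distance from equilibrium. Asymptotic guarantees of this kind remain in use [4]. To our knowledge, the optimal rate of subgame perfect convergence has not been determined, even in the worst case over games of a given depth.

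The difficulty is that a subgame off the equilibrium path is reached only through mistakes, and these mistakes are recorded in the frequencies of the node above it. In this paper, we quantify this conflict.

- For every game with deterministic payoffs, we identify the best possible exponent of convergence under guaranteed exploration. One selection function attains it in all games, within the unchanged template of [1] (Theorem 4.7). Each node works out how much to explore from the fluctuations of the means returned by its children.
- If all nodes explore according to one preset schedule, the worst case exponent falls from $1/D$ to at most about $1/(eD)$ (Proposition 5.2).
- Low regret is incompatible with fast subgame perfect convergence, and we find the exact trade-off (Theorem 5.3). With random payoffs, the resulting doubly exponential lower bound holds however the output strategy is computed.

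Several ideas come from earlier work. Coquelin and Munos [5] iterate bounds on visit counts along a chain to show that UCT can be slow. Polynomial exploration with depth-dependent exponents appears in [6, 7], and exploration by both players at common times appears in the appendix of [1]. Following a fast self-play protocol while keeping a no-regret algorithm in reserve is a device of [8]. Counting mistakes along a path is in the spirit of Selten's trembles [9].

## 2 Definitions and background

A game is a finite tree with root $h_0$. In an inner state $h$, player 1 picks a row $i$, player 2 simultaneously picks a column $j$, and play moves to $h_{ij}$. A terminal state pays $u\in[0,1]$ to player 1 and $1-u$ to player 2. Payoffs are deterministic, as in [1], except where Section 5.2 says otherwise. The *height* of a state is the largest number of inner states on a path starting there. The depth $D$ is the height of the root.

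Let $v^h$ be the value of the subgame at $h$, let $u^h$ denote expected utility in it, and put $M^h=(v^{h_{ij}})_{ij}$. The *gap* of mixed strategies $p,q$ in a matrix game $M$ is
$$\max_i (Mq)_i-\min_j (pM)_j .$$
For a behavioral profile $\sigma$, let $g^h$ be the gap of $\sigma(h)$ in $M^h$. With $br$ denoting a best response, define
$$\mathrm{Err}(\sigma)=\max_h\,\big[u^h(br,\sigma_2)-u^h(\sigma_1,br)\big].$$
A profile with $\mathrm{Err}\le\epsilon$ is a subgame perfect $\epsilon$-Nash equilibrium, and every such equilibrium has $\mathrm{Err}\le2\epsilon$. Moreover,
$$\max_h g^h\le \mathrm{Err}(\sigma)\le 2D\max_h g^h. \tag{1}$$
For the left inequality, a player can best respond in $M^h$ and continue optimally. The right one follows by backward induction, since each level adds at most $\max_h g^h$ to each player's exploitability.

## 3 Simultaneous move Monte-Carlo Tree Search

We use Algorithm 1 of [1] (SM-MCTS). Each iteration descends from the root. A newly added state is evaluated by a rollout. On the next visits to that state, each of its joint actions is tried once. After that, the selection function chooses the actions.

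A *round* in $h$ is a visit in which a joint action is chosen there. Let $t^h_{ij}$ count the choices of $(i,j)$, and let $t^h=\sum_{ij}t^h_{ij}$. The *empirical frequencies* are the marginals of $t^h_{ij}/t^h$, taken to be uniform if $t^h=0$. We write $\mathrm{Err}(t)$ for their error after $t$ iterations.

Let $x^h(n)$ be the value returned by $h$ on its $n$-th visit, and $u^h(n)$ the value it received from a child on that visit. With *propagation of means*, for all large $n$,
$$x^h(n)=x^h(n-1)+\frac{u^h(n)-x^h(n-1)}{n-a_h}, \tag{2}$$
where the constant $a_h$ accounts for the expansion of $h$. Terminal states return their payoffs. Our upper bounds use (2), while the lower bounds hold for any method of propagation.

Each node plays a repeated game in which $a_{ij}(s)$ is the value that $h_{ij}$ would return in round $s$. The regrets after $n$ rounds are
$$R_1=\max_i\sum_{s\le n}\big(a_{ij_s}(s)-a_{i_sj_s}(s)\big),\qquad R_2=\max_j\sum_{s\le n}\big(a_{i_sj_s}(s)-a_{i_sj}(s)\big).$$
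A selection function is *Hannan consistent* if its user's regret satisfies $\limsup R/n\le0$ almost surely, against any opponent and any payoffs. It has *guaranteed exploration* if, when both players use it, every joint action is almost surely chosen infinitely often.

### 3.1 Exp3.P

We use the following result [10; 11, Chapter 3]. Given $m$ actions, a horizon $T$ and $\delta\in(0,1)$, the bandit algorithm Exp3.P has regret $O(\sqrt{mT\log(m/\delta)})$ with probability at least $1-\delta$, also against adaptive opponents. Padding with zero payoffs and taking a union bound gives $O(\sqrt{mT\log(mT/\delta)})$ for all prefixes at once.

### 3.2 Burst selection

The following selection function has no parameters. A player needs only its role, the size $m\times m'$ of the node, and the past joint actions and values in that node. These are the data available to the Update step in [1].

Let $x_{ij}(1),\dots,x_{ij}(t_{ij})$ be the values received so far for $(i,j)$. Rounds are grouped into epochs, with epoch $k$ lasting $2^k$ rounds. Both players carry out steps 1–3 at the start of the epoch, with the same tie-breaking. In the finitely many epochs that are too short for the description to make sense, they play uniformly.

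1. **Estimate the matrix.** Let $\hat M$ hold the latest values, and put $\theta=1/\log(2+\min t_{ij})$. Call the node *flat* if the entries of $\hat M$ differ by at most $\theta$. *Mark* an action if some strategy that gives it probability at least $\sqrt\theta$ guarantees the value of $\hat M$ to within $\theta$.

2. **Estimate the rank.** Put $\rho_{ij}=0$ if all values received for $(i,j)$ are equal. Otherwise, let $w_\ell$ be the range of $x_{ij}$ on $[2^\ell,2^{\ell+1}]$, let $J=\lfloor\log_2t_{ij}\rfloor$, and put
$$\alpha_{ij}=\min_{J/2\le\ell<J}\frac{\log_2(1/w_\ell)}{\ell}.$$
Let $\rho_{ij}$ be the positive integer nearest to $1/\alpha_{ij}$, or $1$ if this is undefined. Set
$$\rho=\max\Big\{1,\ \max_{ij}\big(\rho_{ij}+\mathbf 1[i\text{ or }j\text{ is unmarked}]\big)\Big\}.$$

3. **Choose a plan $(p,q)$.** If the node is not flat, each player's plan has the best guarantee in $\hat M$ among the strategies that give every marked action probability at least $1/k$. If it is flat, both plans are uniform in the *service epochs* $k=\lfloor l\log_2 l\rfloor$, $l=2,3,\dots$. In the other epochs, a flat node plans the first joint action that maximizes $\rho_{ij}$.

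4. **Play.** Split the epoch into $mm'$ nearly equal parts, one for each joint action. In the middle of its part, that joint action is played for a *burst* of
$$b_k=\big\lceil\min\{k^2\,2^{k(1-1/\rho)},\ 2^k/k^2\}\big\rceil$$
consecutive rounds. The remaining rounds are *regular*. The $s$-th regular round recommends the joint action whose number of earlier recommendations in this epoch is furthest below $sp_iq_j$.

5. **Guard against regret.** In a regular round, each player independently *probes* with probability $\pi_k=k^4/2^k$, by playing a uniformly random action. Otherwise it follows the recommendation. Player 1 estimates its regret for row $i$ over the regular rounds of the epoch by
$$\sum_s u_s\Big(\frac m{\pi_k}\mathbf 1[\text{it probes row } i\text{ in round }s]-1\Big),$$
where $u_s$ is the value received. Player 2 does likewise. If an estimate exceeds $2^k/k$, that player *switches* to Exp3.P for the remaining regular rounds of the epoch. Bursts are always played.

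## 4 Formal analysis

We first define the rank and relate the gap in a single node to its visit counts. We then analyze burst selection in a repeated game whose payoffs have vanishing errors. Finally, we combine the nodes by induction over the tree. All proofs are in the appendix.

### 4.1 Notation and definitions

**Definition 4.1.** An action in a matrix game is *essential* if some optimal strategy gives it positive probability. A joint action is a *deviation* if at least one of its two actions is not essential.

**Definition 4.2.** Terminal states have *rank* $0$. An inner state has rank
$$r(h)=\max\Big\{\mathbf 1[M^h\text{ is not constant}],\ \max_{ij}\big(r(h_{ij})+\mathbf 1[(i,j)\text{ is a deviation in }M^h]\big)\Big\}.$$
The rank of the game is $r(h_0)$.

The rank is at most $D$. It is zero exactly when all terminal payoffs are equal, in which case every profile is an equilibrium. A game in which all actions are essential has rank at most one, however deep it is. A game with alternating moves, distinct payoffs, at least two moves in every state and all leaves at depth $D$ has rank $D$.

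Constants may depend on the game. The symbol $L$ stands for a factor $(\log n)^{O(1)}$, or $k^{O(1)}$ when $n$ is of order $2^k$. It may change between occurrences.

### 4.2 Repeated matrix games

**Lemma 4.3.** For every matrix game $M$ there is $c>0$ with the following properties. Take any sequence of joint actions, and let $g(n)$ be the gap of the empirical frequencies after $n$ rounds.

(a) If $(i,j)$ is a deviation, then $g(n)\ge c\,t_{ij}/n$.

(b) If $M$ is not constant and has no deviation, and every joint action occurs infinitely often, then $g(n)\ge c/n$ for infinitely many $n$.

**Lemma 4.4.** Burst selection is Hannan consistent and has guaranteed exploration.

### 4.3 Repeated matrix games with vanishing error

Suppose that the $n$-th use of $(i,j)$ pays $x_{ij}(n)=M_{ij}+O(n^{-\alpha})$ for some $\alpha>0$, and that $M$ has value $v$. Let $\delta_k$ be the supremum of $|x_{ij}(n)-M_{ij}|$ over all $(i,j)$ and all $n\ge t_{ij}$, with the counts taken at the start of epoch $k$.

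**Lemma 4.5.** If both players use burst selection, the following hold almost surely for all large $k$.

(a) The node is flat if and only if $M$ is constant. The marked actions are exactly the essential ones. The plan has gap at most $4\delta_k$ in $M$.

(b) Suppose also that $\delta_k=o(1/k)$. Then no player switches. In any $s$ consecutive rounds of epoch $k$, of which $B$ belong to bursts, $(i,j)$ is played $sp_iq_j+O(B+k^4)$ times. The payoffs in these rounds sum to $sv+O(s\delta_k+B+k^4)$.

### 4.4 Extensive-form games with simultaneous moves

The induction needs two properties. The means must converge fast enough. They must also fluctuate enough for the parent to recognize the rank.

**Lemma 4.6.** Run SM-MCTS with burst selection and propagation of means. Almost surely, every state $h$ of rank $r\ge1$ has the following properties.

**(P1)** After $n$ visits to $h$, for large $n$, both $|x^h(n)-v^h|$ and all gaps in the subgame at $h$ are at most $n^{-1/r}L$.

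**(P2)** If $r\ge2$, there is a constant $C$ such that the following holds for all $k$ in a set of density one. The window $[2^k,2^{k+C}]$ contains two intervals of length at least $2^k/L$, and every value of $x^h$ on one of them exceeds every value on the other by at least $2^{-k/r}/L$.

If $M^h$ is not constant, a burst creates the two intervals. If it is constant, the node has to pass on the fluctuations of a child. This is why a flat node concentrates on a single child: the fluctuations of several children could cancel.

**Theorem 4.7.** Let $G$ be a game with deterministic payoffs and rank $r\ge1$. There are constants $c_G,C_G>0$ such that:

(i) For every run of SM-MCTS in which each joint action of each state is chosen infinitely often,
$$\limsup_{t\to\infty}\ t^{1/r}\,\mathrm{Err}(t)\ge c_G .$$

(ii) With burst selection and propagation of means, almost surely, for all large $t$,
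$$\mathrm{Err}(t)\le t^{-1/r}(\log t)^{C_G}.$$

Part (i) holds even if the actions are chosen centrally with full knowledge of the game. Hence such knowledge cannot improve the exponent in any game.

## 5 Worst case analysis

The *ladder* of depth $D$ has inner states $h_D$ (the root), $h_{D-1},\dots,h_1$. In $h_1$, player 1 chooses between the payoffs $1$ and $0$. For $d\ge2$, the state $h_d$ is
$$\begin{pmatrix}1/2&1\\0&h_{d-1}\end{pmatrix}.$$
Write $n_d=t^{h_d}$.

**Lemma 5.1.** In every run, at every time and for every $d\ge2$,
$$n_{d-1}\le t^{h_d}_{22}\le\min\{\,n_d\,\mathrm{Err}(t),\ R_1^{h_d}+R_2^{h_d}\,\}. \tag{3}$$
Once the tree is fully expanded, $n_1\mathrm{Err}(t)\ge1$, and therefore $\mathrm{Err}(t)\ge t^{-1/D}$.

Together with Theorem 4.7, this shows that the optimal exponent for games of depth $D$ is $1/D$.

### 5.1 Influence of a common exploration schedule

The usual way to guarantee exploration is to fix one schedule for all nodes. This cannot give the optimal exponent, even if the schedule is tuned to $D$.

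**Proposition 5.2.** Let $D\ge3$, and consider a run in the ladder that visits every state infinitely often. Suppose there is one function $f$, with $1\le f(n)\le n$, such that $t_{22}^{h_d}=f(n_d)\,n_d^{o(1)}$ for all $d\ge2$. Then, along a sequence of times tending to infinity, $\mathrm{Err}(t)\ge t^{-\alpha_D-o(1)}$, where
$$\alpha_D=\frac{(D-2)^{D-2}}{(D-1)^{D-1}}<\frac1D,\qquad \alpha_D\sim\frac1{eD}.$$

### 5.2 Influence of the regret

Selection functions are normally judged by their regret, so we now restrict it. We also allow terminal states to return independent random payoffs in $[0,1]$, with values defined by their expectations.

Fix $\beta\in[1/2,1]$. Put $K_1=1$ for deterministic payoffs and $K_1=2$ for random payoffs, and let
$$K_d=\max\{K_{d-1}+1,\ K_{d-1}/\beta\}.$$
Once the second term is the larger one, it remains so. Thus
$$K_D=\max_{0\le j<D}\ (K_1+j)\,\beta^{\,j+1-D}.$$
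For $\Lambda\ge1$, call a time $t$ *$(\epsilon,\Lambda)$-good* if $\mathrm{Err}(t)\le\epsilon$ and $R_1^h+R_2^h\le\Lambda\,(t^h)^\beta$ in every inner state.

**Theorem 5.3.** There are $c,C>0$, depending only on $D$ and $\beta$, such that (a) and (b) hold for all small $\epsilon$.

(a) *Deterministic payoffs.* In the ladder, every $(\epsilon,\Lambda)$-good time at which the tree is fully expanded satisfies $t\ge\Lambda^{-C}\epsilon^{-K_D}$.

(b) *Random payoffs.* There are two games with the tree of the ladder such that, if one algorithm makes a fixed time $t$ $(\epsilon,\Lambda)$-good with probability at least $3/4$ in both, then $t\ge c\Lambda^{-C}\epsilon^{-K_D}$. If the algorithm may output any profile in place of the empirical frequencies, then still $t\ge c\Lambda^{-C}\epsilon^{-2\beta^{1-D}}$.

(c) *Both exponents $K_D$ are attained.* In each payoff model, there are selection functions, depending only on the height of the node and on $\beta$, with the following property. With propagation of means, in every game of depth $D$, almost surely $\mathrm{Err}(t)\le t^{-1/K_D}(\log t)^{O(1)}$ for large $t$, and all regrets after $n$ rounds are eventually at most $n^\beta L$. For random payoffs, these bounds also hold at all times with probability $1-\delta$, with factors $O(\log^{O(1)}(2t/\delta))$ whose constants depend only on the tree and on $\beta$.

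The two ends of the trade-off are shown below, up to logarithmic factors.

| Iterations for accuracy $\epsilon$ | Unrestricted regret | Regret about $\sqrt n$ |
|---|---|---|
| Deterministic payoffs | $\epsilon^{-D}$ | $\epsilon^{-2^{D-1}}$ |
| Random payoffs | $\epsilon^{-(D+1)}$ | $\epsilon^{-2^{D}}$ |

For $\beta\le2/3$, the two exponents in (b) coincide. In that range, with random payoffs, no post-processing improves the exponent. This includes the removal of exploration samples considered in [2, 3].

## 6 Conclusion

The convergence theorem of [1] admits a sharp rate. Under guaranteed exploration, the best exponent for the empirical frequencies is the reciprocal of the rank of the game, and one local Hannan consistent selection function attains it in every game with deterministic payoffs. Any fixed regret bound $O(n^\beta)$ with $\beta<1$ makes the worst case number of iterations doubly exponential in the depth.

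These results concern accuracy in all subgames, and accuracy at the root alone can be cheaper. With deterministic payoffs they concern the frequencies of play, since a fully expanded tree could be solved by backward induction. Burst selection solves linear programs once per epoch and its guarantee is asymptotic, so we make no claim about its practical performance. The optimal logarithmic factors remain open, as does the exponent of each individual game with random payoffs.

## Appendix

We use two classical facts.

*Strict complementarity* [12]. A matrix game with value $v$ has optimal strategies $p^*,q^*$ such that every row satisfies exactly one of $p_i^*>0$ and $(Mq^*)_i<v$, and symmetrically for columns. Their supports are therefore exactly the essential actions.

*Freedman's inequality* [13]. Suppose a martingale starts at zero, has increments bounded by $b$, and has total conditional variance at most $V$. Then its absolute value ever reaches $\lambda$ with probability at most $2\exp(-\lambda^2/(2V+2b\lambda))$.

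### Proof of Lemma 4.3

Let $p$ be the empirical frequencies of player 1. Then $g(n)\ge v-\min_j(pM)_j$.

(a) If row $i$ is not essential, then
$$g(n)\ge v-pMq^*\ge p_i\,\big(v-(Mq^*)_i\big).$$
The last factor is a positive constant, and $p_i\ge t_{ij}/n$. Columns are symmetric.

(b) Here $q^*$ has full support and $(Mq^*)_i=v$ for all $i$. Thus $\sum_jq_j^*\,((pM)_j-v)=0$, which gives
$$|(pM)_j-v|\le g(n)/\min_{j'}q^*_{j'}\qquad\text{for all }j.$$
Choose $(i,j)$ with $M_{ij}\ne v$. Each play of $(i,j)$ changes $n((pM)_j-v)$ by $M_{ij}-v$. Immediately before or immediately after that play, the absolute value of this quantity is at least $|M_{ij}-v|/2$. ∎

### Proof of Lemma 4.4

Every sufficiently late epoch contains a burst of each joint action, so exploration is guaranteed.

Fix an epoch and a row $i$. Until player 1 switches, the difference between its estimate and its true regret for $i$ on the regular rounds is a martingale. The increments are
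$$a_{ij_s}(s)\Big(\frac m{\pi_k}\mathbf 1[\text{it probes row }i]-1\Big).$$
They are bounded by $m/\pi_k$, and their total conditional variance is at most $m4^k/k^4$. By Freedman's inequality, the difference reaches $2^k/(2k)$ in absolute value with probability $e^{-\Omega(k^2)}$. A Chernoff bound controls the number of probes. By the Borel–Cantelli lemma, almost surely, for all large $k$,
$$\text{all estimates are accurate to within } 2^k/(2k),\text{ and there are } O(k^4)\text{ probes.} \tag{4}$$

Now consider any prefix of a late epoch. The bursts contribute $O(2^k/k^2)$ to the regret for any row. By (4), the regular rounds up to a switch contribute $O(2^k/k)$. Run Exp3.P with horizon $2^k$ and failure probability $2^{-k}$. Then the rounds after a switch contribute $O(\sqrt{k2^k})$, almost surely for all large $k$. Summing over epochs bounds the regret by $o(n)$. Player 2 is symmetric. ∎

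### Proof of Lemma 4.5

(a) All counts tend to infinity, so $\theta\to0$ and $\delta_k=o(\theta)$. This proves the claim about flatness.

The strategy $p^*$ guarantees the value of $\hat M$ to within $2\delta_k\le\theta$. For large $k$, it gives every essential row probability at least $\sqrt\theta$. So essential rows are marked.

A strategy that gives probability at least $\sqrt\theta$ to an inessential row loses at least $c\sqrt\theta$ against $q^*$ in $M$. Since eventually $c\sqrt\theta>\theta+2\delta_k$, such rows are not marked. Columns are symmetric.

If $M$ is constant, every plan has gap zero. Otherwise, $p^*$ and $q^*$ eventually satisfy the constraints in step 3. Each plan then guarantees $v$ to within $\delta_k$ in $\hat M$, and hence to within $2\delta_k$ in $M$.

(b) Consider the differences between $sp_iq_j$ and the number of recommendations of $(i,j)$ in the first $s$ regular rounds. They sum to zero, and the rule in step 4 keeps each of them above $-1$. Hence they are $O(1)$.

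Up to the first switch by either player, actual play differs from the recommendations only at the $O(k^4)$ probes. By (a), the regret for any action on these regular rounds is
$$O(2^k\delta_k+k^4)=o(2^k/k).$$
By (4), no estimate exceeds $2^k/k$, so there is no first switch. The claim about counts follows. The claim about payoffs follows from it and from $|pMq-v|\le4\delta_k$. ∎

### Proof of Lemma 4.6

Bursts ensure that every state is visited infinitely often. The sequence returned by a child, indexed by its own visits, depends only on the randomness in its subtree. We may therefore condition on these sequences when analyzing the parent.

A state of rank zero returns a constant sequence, and all gaps below it vanish. Conversely, suppose that $x^h$ is eventually constant. By (2), the sequence of every child is eventually equal to the same constant. By induction, all terminal payoffs below $h$ are equal. Thus the first test in step 2 eventually recognizes exactly the children of rank zero.

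We use induction on the height. Let $h$ have rank $r\ge1$, assume the lemma for its children, and write $v=v^h$.

**The rank is learned.** Let the child $h_{ij}$ have rank $r'\ge1$. By (P1), $w_\ell\le2^{-\ell/r'}\ell^{O(1)}$, so $\liminf\alpha_{ij}\ge1/r'$. If $r'=1$, this already gives $\rho_{ij}=1$ eventually.

If $r'\ge2$, then for large $J$, (P2) holds at some index in $[J/2,J-C]$. The range over the corresponding window is at most the sum of the ranges over its $C$ dyadic pieces. One of these pieces therefore has $w_\ell\ge2^{-\ell/r'}/\ell^{O(1)}$. Hence $\alpha_{ij}\to1/r'$, and eventually $\rho_{ij}=r'$.

Property (P1) for the children lets us apply Lemma 4.5(a). It follows that $\rho=r$ in all late epochs, and that $b_k=\lceil k^22^{k(1-1/r)}\rceil$.

**Switching stops.** At the start of epoch $k$, every child has been visited at least $b_{k-1}$ times. If $r\ge2$, this makes $\delta_k$ exponentially small in $k$. If $r=1$, all children have rank at most one, so $\delta_k\le(\log k)^{O(1)}/k^2$. In both cases $\delta_k=o(1/k)$, and Lemma 4.5(b) applies.

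**Proof of (P1).** Consider the counts at the start of a late epoch $k$.

A child reached by a deviation has rank at most $r-1$ and has had $\Omega(2^{k(r-1)/r})$ visits. Any other child has rank at most $r$ and has had at least $2^k/L$ visits. Indeed, if $M^h$ is not constant, the plan of the preceding epoch gave it weight at least $1/k^2$. If $M^h$ is constant, a service epoch occurred within the last $O(\log k)$ epochs.

In both cases, (P1) for the children gives
$$\delta_k\le2^{-k/r}L,$$
and the same bound for all gaps strictly below $h$ during epoch $k$.

The gap is convex and Lipschitz in the pair of strategies. By Lemma 4.5 and (2), both $n\,g^h$ and $n\,|x^h(n)-v|$ are at most
$$O(1)+\sum_{k\le\log_2n+1}O\big(2^k\delta_k+b_k+k^4\big)\le n^{1-1/r}L .$$
The term $O(1)$, which may be random, covers the early epochs.

**Proof of (P2) when $M^h$ is not constant.** Let $r\ge2$, and choose $(i,j)$ with $M^h_{ij}\ne v$. During its burst in epoch $k$, the received values are $M^h_{ij}+o(1)$, while $x^h=v+o(1)$. By (2), the burst moves $x^h$ by $\Omega(b_k/2^k)$, which exceeds $2^{-k/r}$ for large $k$.

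On each side of this burst there are $\Omega(2^k)$ consecutive regular rounds. By (2), the increments of $(n-a_h)(x^h(n)-v)$ are $u^h(n)-v$. Lemma 4.5(b) and (P1) then show that $s$ consecutive regular rounds move $x^h$ by at most
$$2^{-k}\big(s\,2^{-k/r}L+O(k^4)\big).$$
Take $s\le2^k/k^{A}$ for a sufficiently large constant $A$. Because $r\ge2$, the movement is then at most $2^{-k/r}/4$. The intervals of length $\lfloor2^k/k^A\rfloor$ immediately before and after the burst establish (P2) for all large $k$.

**Proof of (P2) when $M^h$ is constant.** Outside service epochs, the plan eventually selects a fixed child $h'$ of rank $r\ge2$. This child receives at least a constant fraction of the rounds in every late epoch. Its visits numbered in $[2^k,2^{k+C}]$ therefore occur during visits of $h$ numbered in $W=[2^k,2^{k+C'}]$, for a constant $C'$.

Service epochs have density zero. So, for a set of $k$ of density one, (P2) holds for $h'$ at $k$ and $W$ meets no service epoch. Fix such a large $k$, and let $\Delta=2^{-k/r}/L$ be the separation given by (P2) for $h'$.

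In $W$, both $x^h$ and all received values lie within $2^{-k/r}L$ of $v$. By (2), a single round changes $x^h$ by at most
$$\lambda=2^{-k(1+1/r)}L .$$
Only bursts and probes lead to children other than $h'$. They take at most $2^{k(1-1/r)}L$ rounds of $W$, so their total effect on $x^h$ is at most $2^{-2k/r}L$.

We claim that the range $\omega$ of $x^h$ on $W$ is at least $2^{-k/r}/L$. This is clear if $\omega\ge\Delta/4$. Otherwise, on one of the two intervals of $h'$, all values of $x^{h'}$ lie on the same side of the values of $x^h$ on $W$, at distance at least $\Delta/4$. That interval has at least $2^k/L$ rounds, and by (2) they move $x^h$ in one direction by at least $\Delta/L$ in total. The effect of the other rounds is of smaller order, which proves the claim.

Finally, $x^h$ needs at least $\omega/\lambda$ rounds to pass between its minimum and its maximum on $W$. Take the first and the last $\lfloor\omega/(3\lambda)\rfloor$ rounds of that passage. These intervals have length at least $2^k/L$, and the values on them are separated by at least $\omega/3$. ∎

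### Proof of Theorem 4.7

(i) Start at the root. While the current rank is positive and is attained by a joint action in Definition 4.2, follow such a joint action. The resulting path is of one of two kinds:

- it contains $r$ deviations; or
- it contains $r-1$ deviations and ends in a state $h$ whose matrix is not constant and has no deviation.

Along any edge, $t^{h'_{ij}}\le t^{h'}_{ij}\le t^{h'}$. Along a deviation, Lemma 4.3(a) and (1) give $t^{h'}_{ij}\le t^{h'}\mathrm{Err}(t)/c$, where $c$ is the smallest of the constants of the game's matrices.

In the first case, the last edge has been used by all large times $t$. Hence $1\le t\,(\mathrm{Err}(t)/c)^r$.

In the second case, Lemma 4.3(b) gives infinitely many $t$ with
$$c\le \mathrm{Err}(t)\,t^h\le\mathrm{Err}(t)\;t\,(\mathrm{Err}(t)/c)^{r-1}.$$
In both cases, $\mathrm{Err}(t)\ge c\,t^{-1/r}$ infinitely often.

(ii) Apply (P1) at the root, and use (1). ∎

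### Proof of Lemma 5.1

In $h_d$, let $p_2$ and $q_2$ be the frequencies of the second row and the second column. The first row earns $(1+q_2)/2$, and the first column concedes $(1-p_2)/2$. Neither expression involves the child $h_{d-1}$. Thus both $n_d\,g^{h_d}$ and $R_1^{h_d}+R_2^{h_d}$ are at least
$$n_d(p_2+q_2)/2\ge t_{22}^{h_d}.$$
Every round in $h_{d-1}$ follows a play of $(2,2)$ in $h_d$. With (1), this proves (3).

After expansion, the action with payoff $0$ in $h_1$ has been played at least once, so $g^{h_1}\ge1/n_1$. Iterating (3) gives $1\le t\,\mathrm{Err}(t)^D$. ∎

### Proof of Proposition 5.2

Let $\vartheta=\limsup_n\log f(n)/\log n\in[0,1]$. Then $n_{d-1}\le n_d^{\vartheta+o(1)}$, and so $n_2\le t^{\vartheta^{D-2}+o(1)}$.

The count $n_2$ takes every positive integer value. We can therefore choose times at which $f(n_2)=n_2^{\vartheta-o(1)}$. At these times, (3) gives
$$\mathrm{Err}(t)\ge n_2^{\vartheta-1-o(1)}\ge t^{-(1-\vartheta)\vartheta^{D-2}-o(1)}.$$
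The maximum of $(1-\vartheta)\vartheta^{D-2}$ on $[0,1]$ is $\alpha_D$, attained at $\vartheta=(D-2)/(D-1)$. Finally, $\alpha_D\le1/(2D-2)<1/D$. ∎

### Proof of Theorem 5.3

(a) At a good time, Lemma 5.1 gives $n_1\ge1/\epsilon$ and
$$n_d\ge\max\{\,n_{d-1}/\epsilon,\ (n_{d-1}/\Lambda)^{1/\beta}\,\}. \tag{5}$$
By induction, $n_d\ge\Lambda^{-C_d}\epsilon^{-K_d}$ for constants $C_d$. Since $t\ge n_D$, the claim follows.

(b) Change $h_1$ to a choice between the sure payoff $1/2$ and a Bernoulli payoff. The Bernoulli payoff has mean $1/2+3\epsilon$ in the first game and $1/2-3\epsilon$ in the second. Inequality (3) is unaffected. Define
$$N_D=t,\qquad N_{d-1}=\min\{\epsilon N_d,\ \Lambda N_d^\beta\}.$$
If $t$ is good, then $n_1\le N_1$. In addition, the output then gives the Bernoulli action probability at least $2/3$ in the first game and at most $1/3$ in the second.

Consider the event that $n_1\le N_1$ and that this probability exceeds $1/2$. It has probability at least $3/4$ in the first game and at most $1/4$ in the second. At most $D$ rollouts start in inner states. The event is therefore determined by the algorithm's own randomness and the first $\lfloor N_1\rfloor+D$ Bernoulli samples.

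The two Bernoulli laws have Kullback–Leibler divergence $O(\epsilon^2)$. Pinsker's inequality gives $N_1\ge c\,\epsilon^{-2}$ for small $\epsilon$. The numbers $N_d$ satisfy (5), which proves the first bound.

For an arbitrary output, repeat the argument with $N_{d-1}=\Lambda N_d^\beta$. This uses only the regret term of (3), and gives the second bound.

(c) Put $\vartheta_d=K_{d-1}/K_d$. Then $\vartheta_d\le\beta$ and $1-\vartheta_d\ge1/K_d$.

In a node of height $d\ge2$, whenever $\lfloor n^{\vartheta_d}\rfloor$ increases, both players play the next joint action in a fixed cyclic order. In the other rounds, they run Exp3.P, restarted on doubling horizons with summable failure probabilities. Their regrets are at most $O(n^{\vartheta_d})+\sqrt n\,L\le n^\beta L$.

Nodes of height one use burst selection if payoffs are deterministic. They use Exp3.P with the same restarts if payoffs are random.

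We show by induction that, after $n$ visits to a state of height $d$, the error of its mean and all gaps in its subgame are at most $n^{-1/K_d}L$.

For $d=1$ and deterministic payoffs, this is (P1), or trivial if the rank is zero. Each regret in such a node is at most $n\,g^h+n|x^h(n)-v^h|+O(1)\le L$.

In all other cases $K_d\ge2$. Let $\bar u$ be the average value received in the first $n$ rounds, and let $p,q$ be the empirical frequencies. Let $e$ bound the absolute values of
$$\frac1n\sum_{s\le n}\big(a_{ij_s}(s)-M^h_{ij_s}\big)\quad\text{and}\quad\frac1n\sum_{s\le n}\big(a_{i_sj}(s)-M^h_{i_sj}\big)$$
for all $i$ and $j$. As in the analysis of games with bounded error in [1], the definition of regret gives
$$\max_i(M^hq)_i-e-\frac{R_1}n\ \le\ \bar u\ \le\ \min_j(pM^h)_j+e+\frac{R_2}n. \tag{6}$$

Random terminal payoffs contribute at most $n^{-1/2}L$ to $e$, by the Azuma–Hoeffding inequality. By round $s$, each inner child has had $\Omega(s^{\vartheta_d})$ visits. By induction, the error of its mean and the gaps in its subgame are at most
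$$s^{-\vartheta_d/K_{d-1}}L=s^{-1/K_d}L.$$
Averaging over $s$ gives $e\le n^{-1/K_d}L$. The same bound holds for $R_1/n$ and $R_2/n$.

The value $v^h$ lies between $\min_j(pM^h)_j$ and $\max_i(M^hq)_i$. Hence (6) bounds both $g^h$ and $|\bar u-v^h|$ by $n^{-1/K_d}L$. Since $x^h=\bar u+O(1/n)$, the induction is complete, and (1) gives the bound on $\mathrm{Err}(t)$.

For random payoffs, the argument uses only the Exp3.P bound and the Azuma–Hoeffding inequality. Neither has constants that depend on the payoffs. A union bound over nodes, actions and visit counts gives the stated form with probability $1-\delta$, and letting $\delta\to0$ gives the almost sure form. ∎
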